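# Testing Rationality with the Square Root of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many random budgets are needed to tell a rational consumer from one whose demand is $\varepsilon$-far from every rational demand? We study this question for Lipschitz demand over $\ell$ goods, when rational consumers have substitution effects bounded away from zero. Up to logarithmic factors, checking GARP takes $\varepsilon^{-(\ell+1)}$ observations, and the best test that never rejects falsely takes $\varepsilon^{-\ell}$. If a small probability of false rejection is allowed, $\varepsilon^{-\ell/2}$ observations are necessary, and for $\ell\ge5$ they are sufficient. The optimal test estimates a functional restriction from pairs of observations, although no single pair can contradict Slutsky symmetry. It detects irrationality in samples far too small to contain a revealed preference violation.

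**Keywords:** revealed preference, power, Slutsky symmetry, sample complexity

**JEL classification:** C12, C14, D11, D12

## 1 Introduction

An analyst who observes finitely many choices usually tests rationality by checking the Generalized Axiom of Revealed Preference (GARP). By Afriat's theorem, a dataset that passes is explained exactly by some utility function, so it may seem that such data hold no evidence against rationality. This paper shows that they can hold overwhelming evidence, and determines how many observations are needed to extract it.

Gauthier, Malhotra, and Troccoli Moretti (2024) propose to test the decision maker (DM) instead of the dataset. Budgets are drawn at random, small error probabilities are tolerated, and restrictions on demand functions replace revealed preference (RP) inequalities. Their procedure first learns demand and then evaluates the restriction, so its guarantees need at least as much data as learning. In the 2026 revision of their paper, they ask how many observations are needed to detect a departure from rationality of size $\varepsilon$. Their upper bound, with $\ell$ goods, is about $\varepsilon^{-(\ell+2)}$.

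We show that testing is much cheaper than learning. Up to logarithmic factors:

1. Every test needs $\varepsilon^{-\ell/2}$ observations, and a functional test attains this bound for all $\ell\ge5$.
2. The best test that never rejects data consistent with the null needs $\varepsilon^{-\ell}$ observations.
3. GARP needs $\varepsilon^{-(\ell+1)}$ observations.

With three and four goods, our test uses $\varepsilon^{-2}$ and $\varepsilon^{-9/4}$ observations. It therefore improves on every RP test whenever there are at least three goods.

The argument has three steps. First, we attach to every Lipschitz choice function a family of surfaces in price–income space, which approximate the graphs of the expenditure function if the DM is rational. These surfaces can be located to accuracy $\varepsilon$ from data that reveal demand only to accuracy $\sqrt\varepsilon$. Second, we bound the distance to rationality by two quantities computed along the surfaces. One measures Slutsky asymmetry, and the other measures failures of the compensated law of demand. Third, we write both quantities as averages over pairs of budgets. As in the birthday problem, pairs at distance $\varepsilon$ appear once there are $\varepsilon^{-\ell/2}$ observations. An RP test, in contrast, may have to wait for a long cycle of nearby budgets.

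Section 2 gives the setup and the main theorem. Section 3 derives the functional restriction. Section 4 turns it into a test. Section 5 proves the lower bound and finds the power of RP tests. Section 6 records extensions, and Section 7 concludes.

### 1.1 Related Literature

The closest work is Gauthier et al. (2024, 2026), which builds on the learning bounds of Beigman and Vohra (2006). We adopt their frequentist formulation, with exactly observed choices and a known Lipschitz constant. Their bound allows any distribution of budgets and needs no lower bound on substitution effects. Our lower bounds for RP tests hold under our own assumptions, so the gap that we find between the two approaches is not due to these differences.

The RP test is due to Afriat (1967) and Varian (1982). Its power is usually assessed against random choice (Bronars, 1987; Beatty and Crawford, 2011). Crawford and Tian (2026) show that, for a fixed sample size, this power vanishes exponentially in the number of goods. We fix the number of goods and require power against all Lipschitz alternatives at a given distance.

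Our surfaces extend the income compensation functions of Hurwicz and Uzawa (1971) to nonintegrable demand. It is classical that pairwise consistency does not imply Slutsky symmetry (Gale, 1960; Kihlstrom, Mas-Colell, and Sonnenschein, 1976). Asymmetry instead produces cycles, which may be long (Shafer, 1977; Hurwicz and Richter, 1979; Jerison and Jerison, 1993). Aguiar and Serrano (2017, 2018) measure irrationality by Slutsky norms. Lewbel (1995), Haag, Hoderlein, and Pendakur (2009), and Dette, Hoderlein, and Neumeyer (2016) give nonparametric tests of Slutsky conditions. To our knowledge, the sample complexity of testing rationality has not been determined before.

Several tools come from other fields. Quadratic statistics and collisions are the usual reason that testing beats estimation (Bickel and Ritov, 1988; Goldreich and Ron, 2000; Ingster and Suslina, 2003). Chen, Freilich, Servedio, and Sun (2017) separate one-sided from two-sided tests for convex sets. Lindborg (2015) recovers the rotational part of a random velocity field from pairwise increments. Our integral operator truncates the averaged homotopy operator of Iwaniec and Lutoborski (1993), and we estimate it by variance reduction in the spirit of Heinrich (2006).

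## 2 Setup

There are $\ell=k+1\ge3$ goods, one of which is the numeraire. The other prices lie in a compact box $P\subset\mathbb R^k_{++}$ with nonempty interior. Income lies in a compact interval $I\subset\mathbb R_{++}$. A *budget* is a point $z=(p,m)$ of $Z=P\times I$.

A *choice function* is a measurable map $x$ from budgets to $\mathbb R^k_+$ with $p\cdot x(p,m)\le m$. Remaining income is spent on the numeraire. Thus, at prices $p'$, the bundle chosen at $z$ costs
$$m+x(z)\cdot(p'-p). \tag{1}$$
Let $\mathcal G$ be the set of choice functions on $Z$ that are $L$-Lipschitz and satisfy $|x|\le M$.

A choice function is *rational* on a set of budgets if its bundles maximize one locally nonsatiated utility function on all of them. The null class $\mathcal M$ consists of those $x\in\mathcal G$ that are rational on $Z$, for a continuous utility, and satisfy
$$(x(z)-x(z'))\cdot(p-p')\le-\kappa|p-p'|^2 \tag{2}$$
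whenever $z$ and $z'$ yield the same utility. Here $\kappa>0$. For smooth demand, (2) bounds the eigenvalues of the $k\times k$ Slutsky matrix above by $-\kappa$.

We measure irrationality over a nondegenerate compact interval of incomes $J$:
$$d(x)=\inf\Big\{\int_{P\times J}|x-y|\,dz:\ y\text{ is rational on }P\times J\Big\}.$$
The comparison demands $y$ need not be continuous.

**Assumption 1.** Let $D=M\operatorname{diam}P$.

(a) $J+[-4D,4D]\subset I$.

(b) There is a linear demand $x^0(p)=a-\sigma p$ with $\kappa<\sigma<L$ such that $x^0\gg0$, $|x^0|<M$ and $p\cdot x^0<m$ on $Z$.

Part (a) says that sampled incomes vary enough to compensate the DM for price changes. Part (b) holds whenever $\kappa$ is small, and is used only for lower bounds.

### Probably Approximately Correct Tests

The analyst observes $(z_s,x(z_s))_{s=1}^n$, where the budgets are independent and uniform on $Z$. Fix $\delta\in(0,1/4]$.

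**Definition 1 (PAC Test).** A test is *$\varepsilon$-PAC* if it rejects each $x\in\mathcal M$ with probability at most $\delta$, and rejects each $x\in\mathcal G$ with $d(x)\ge\varepsilon$ with probability at least $1-\delta$.

**Definition 2 (RP Test).** A test is an *RP test* if it never rejects a dataset that some member of $\mathcal M$ generates.

GARP is one RP test. Others may exploit $L$, $M$ and $\kappa$. Let $n^*(\varepsilon)$ be the least $n$ for which an $\varepsilon$-PAC test exists. Define $n_{\rm RP}(\varepsilon)$ in the same way for RP tests, and $n_{\rm GARP}(\varepsilon)$ for GARP.

Constants $c,C>0$ depend only on the primitives above and may change from line to line. Throughout, $\varepsilon$ is small. We write $u\lesssim v$ if $u\le v\log^C(1/\varepsilon)$, and $u\approx v$ if $u\lesssim v\lesssim u$. *With high probability* means with probability tending to one as $\varepsilon\to0$, uniformly over the choice functions considered.

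**Theorem 2.1.** *Let $\alpha=\max\{\ell/2,(\ell+5)/4\}$. Under Assumption 1:*

*(i) $c\,\varepsilon^{-\ell/2}\le n^*(\varepsilon)\lesssim\varepsilon^{-\alpha}$. In particular, $n^*(\varepsilon)\approx\varepsilon^{-\ell/2}$ for $\ell\ge5$.*

*(ii) $n_{\rm RP}(\varepsilon)\approx\varepsilon^{-\ell}$.*

*(iii) $n_{\rm GARP}(\varepsilon)\approx\varepsilon^{-(\ell+1)}$.*

## 3 Functional Restriction

An expenditure function solves $\nabla f(p)=x(p,f(p))$. For an irrational DM, this equation may have no solution. We solve an averaged version, which always has one, and then measure what is left over.

### 3.1 Compensation Surfaces

Let $\bar p$ be the center of $P$. Fix $\lambda\ge15L$ such that the closed ball $B(\bar p,1/\lambda)$ is interior to $P$, and let $\theta$ be a smooth probability density supported in that ball. Write
$$p^{h,q}=(1-h)p+hq,\qquad \rho=\rho(p,p')=|p-p'|+\varepsilon.$$
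For bounded Borel $X:P\to\mathbb R^k$, define
$$AX(p)=\int_\varepsilon^1\!\!\int\theta(q)\,X(p^{h,q})\cdot(p-q)\,dq\,dh=\int_P\tau(p,p')\cdot X(p')\,dp'.$$
The kernel $\tau$ comes from substituting $p'=p^{h,q}$. The Jacobian is $h^{-k}$, and only $h\ge c\rho$ contributes. Hence
$$|\tau|\le C\rho^{1-k},\qquad|\nabla_p\tau|\le C\rho^{-k}. \tag{3}$$
The operator nearly inverts the gradient. For $g\in C^1(P)$, integrating in $h$ gives
$$A\nabla g(p)=\int\theta(q)\big[g(p^{\varepsilon,q})-g(q)\big]dq. \tag{4}$$

Fix $x\in\mathcal G$ and let $J^+=J+[-2D,2D]$. For $t\in J^+$ and Borel $g:P\to I$, put
$$\Phi_tg=t+A[x(\cdot,g(\cdot))].$$

**Lemma 1.** *Each function $\Phi_tg$ takes values in $[t-D,t+D]$ and has Lipschitz constant $\lesssim1$. The map $\Phi_t$ is a $\frac12$-contraction for the norm $\|g\|_*=\sup_pe^{-\lambda|p-\bar p|}|g(p)|$. Its fixed point $f_t$ satisfies $\|f_t-f_{t'}\|_\infty\le C|t-t'|$.*

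*Proof.* The first sentence follows from $|x|\le M$ and (3). A point at distance $s$ from $q\in\operatorname{supp}\theta$ is within $s+1/\lambda$ of $\bar p$. Therefore
$$|\Phi_tg-\Phi_tg'|(p)\le L\|g-g'\|_*\sup_{q\in\operatorname{supp}\theta}\int_0^{|p-q|}e^{1+\lambda s}ds\le\frac{e^2L}{\lambda}\|g-g'\|_*\,e^{\lambda|p-\bar p|},$$
and $e^2L/\lambda<1/2$. Finally, $\|f_t-f_{t'}\|_*\le|t-t'|+\frac12\|f_t-f_{t'}\|_*$, and $\|\cdot\|_*$ is equivalent to the supremum norm. $\square$

We call $X_t(p)=x(p,f_t(p))$ the *compensated demand*. Its Lipschitz constant is also $\lesssim1$.

### 3.2 Symmetry and the Law of Demand

Put $\theta_0=\theta$ and $\theta_b(q)=q_b\theta(q)$ for $b=1,\dots,k$. Let $B_hX(p)$ be the array with entries
$$(B_hX)_{bij}(p)=\int\big[\partial_j\theta_b(q)X_i(p^{h,q})-\partial_i\theta_b(q)X_j(p^{h,q})\big]dq.$$
For Lipschitz $X$, integration by parts gives
$$(B_hX)_{bij}(p)=h\int\theta_b(q)\,(\partial_iX_j-\partial_jX_i)(p^{h,q})\,dq. \tag{5}$$
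Thus $B_hX$ records Slutsky asymmetry at scale $h$. Define
$$Q(X)=\int_\varepsilon^1\|B_hX\|_{L^2(P)}^2\,\frac{dh}h.$$

For quantities $X,X'$ chosen at prices $p,p'$, we measure the failure of (2) by
$$\mathsf v=\rho^{-k}\Big[(X-X')\cdot\frac{p-p'}{|p-p'|}+\kappa|p-p'|\Big]_+^2. \tag{6}$$
Let $V(X)$ be the integral of $\mathsf v$ over $P\times P$, with quantities $X(p)$ and $X(p')$. Our functional restriction is
$$\mathcal R_\varepsilon(x)=\int_{J^+}\big[Q(X_t)+V(X_t)\big]dt.$$
Since $|B_hX|\le C\|X\|_\infty$ and $\int_P\rho^{-k}dp'\lesssim1$, the triangle inequality gives
$$\big|\sqrt{Q(X)}-\sqrt{Q(X')}\big|+\big|\sqrt{V(X)}-\sqrt{V(X')}\big|\lesssim\|X-X'\|_\infty. \tag{7}$$

**Lemma 2.** *The residual $r_t=X_t-\nabla f_t$ has Lipschitz constant $\lesssim1$, and $\|r_t\|_2^2\lesssim\varepsilon^2+Q(X_t)$.*

*Proof.* For smooth $X$, direct differentiation gives
$$\partial_{p_i}\big[X(p^{h,q})\cdot(p-q)\big]=-\partial_h\big[(1-h)X_i(p^{h,q})\big]+(1-h)\sum_j(\partial_iX_j-\partial_jX_i)(p^{h,q})(p_j-q_j).$$
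Integrating and using (5), we obtain
$$\partial_iAX(p)=(1-\varepsilon)\int\theta(q)X_i(p^{\varepsilon,q})dq+\int_\varepsilon^1(1-h)\sum_j\big[p_j(B_hX)_{0ij}-(B_hX)_{jij}\big](p)\frac{dh}h.$$
By uniform approximation, this holds for $X=X_t$, where the left side is $\partial_if_t$. The first term differs from $X_{t,i}(p)$ by $\lesssim\varepsilon$. By Cauchy–Schwarz, the second has squared $L^2$ norm $\lesssim Q(X_t)$. Both terms have Lipschitz constant $\lesssim1$, since $B_hX_t$ is bounded and has Lipschitz constant at most $C\operatorname{Lip}X_t$. $\square$

The next result is a quantitative integrability theorem.

**Theorem 3.1.**

*(i) If $x\in\mathcal M$, then $\mathcal R_\varepsilon(x)\lesssim\varepsilon^2$, and $f_{t'}-f_t\ge c(t'-t)-C\varepsilon$ for $t'\ge t$.*

*(ii) For every $x\in\mathcal G$, $\ d(x)^2\lesssim\varepsilon^2+\mathcal R_\varepsilon(x)$.*

*Proof.* (i) For $m\in J+[-3D,3D]$, let $E_m(p)$ be the least expenditure at prices $p$ that attains the utility of $(\bar p,m)$. By Shephard's lemma, $\nabla E_m=x(p,E_m)$ as long as $E_m$ is interior to $I$. Hence $|E_m-m|\le D/2$, and the equation holds throughout $P$. Grönwall's inequality on segments from $\bar p$ gives
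$$c(m'-m)\le E_{m'}-E_m\le C(m'-m)\qquad\text{for }m'\ge m.$$
So for each $t\in J^+$, exactly one of these functions, denoted $f_t^*$, satisfies $\int\theta f_t^*=t$. Moreover, $f^*_{t'}-f^*_t\ge c(t'-t)$.

By (4), $\|\Phi_tf_t^*-f_t^*\|_\infty\le C\varepsilon$. The contraction property yields
$$\|f_t-f_t^*\|_\infty\le C\varepsilon. \tag{8}$$
Finally, $Q(\nabla f_t^*)=0$ by (5), and $V(\nabla f_t^*)=0$ by (2). Both claims follow from (7) and (8).

(ii) Put $s^2=\varepsilon^2+\mathcal R_\varepsilon(x)$. Spending everything on the numeraire is rational, so $d(x)\le C$ and we may assume $s\le1$. Choose $\Lambda\lesssim1$ that exceeds $\kappa$ and the Lipschitz constants of all $X_t$, $\nabla f_t$ and $r_t$.

*Step 1: The surfaces are nearly concave.* Fix $t$ and drop it from the notation. Define
$$\gamma(p)=\max_{q\in P}\big[f(q)-f(p)-X(p)\cdot(q-p)\big]\ge0,$$
$$R(p)=\max\big\{|q-p|:\ q\in P,\ (\nabla f(q)-X(p))\cdot(q-p)\ge0\big\}.$$
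Along each ray from $p$, the expression defining $\gamma$ decreases beyond distance $R(p)$. Thus
$$\gamma\le|r|R+\Lambda R^2/2.$$

Suppose $R=R(p)>\varepsilon$, and let $q$ attain it. The set $O=P\cap B(q,\kappa R/(12\Lambda))$ lies in $B(p,2R)$ and has volume $\gtrsim R^k$. There are two cases.

- If $|r(q)|\ge\kappa R/2$, then $|r|\ge\kappa R/4$ on $O$. The Hardy–Littlewood maximal function of $|r|\mathbf 1_P$ at $p$ is therefore $\gtrsim R$.
- Otherwise, the bracket in (6) at $(p,q)$ is at least $\kappa R/2$. The bracket is $3\Lambda$-Lipschitz in its second price, so it is at least $\kappa R/4$ on $O$. Hence $\int_P\mathsf v\,dp'\gtrsim R^2$ at $p$.

The maximal operator is bounded on $L^2$, so $\int_PR^2\lesssim\varepsilon^2+\|r\|_2^2+V(X)$. Together with Lemma 2, this gives
$$\int_{J^+}\!\int_P\big(\gamma_t+|r_t|^2\big)\,dp\,dt\lesssim s^2. \tag{9}$$

*Step 2: A utility function.* Take the bundle chosen at $(p',f_t(p'))$ and add $\gamma_t(p')$ units of the numeraire. By (1), the cheapest such bundle at prices $p$ costs
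$$G_t(p)=\min_{p'\in P}\big[f_t(p')+\gamma_t(p')+X_t(p')\cdot(p-p')\big].$$
The definition of $\gamma_t$ gives
$$t-D\le f_t\le G_t\le f_t+\gamma_t\le t+2D. \tag{10}$$
By Lemma 1, $G_t(p)$ is $C$-Lipschitz in $t$. Extend it continuously to all real $t$, with slope one outside $J^+$. For a bundle $(y,y_0)$, where $y_0$ is the quantity of the numeraire, set
$$U(y,y_0)=\max\{t:\ q\cdot y+y_0\ge G_t(q)\text{ for all }q\in P\}.$$
This function is strictly increasing in $y_0$, and hence locally nonsatiated.

Given $(p,m)\in P\times J$, let $t$ be the largest number with $G_t(p)\le m$. By (10), $t\in J^+$ and $G_t(p)=m$. Every affordable bundle has utility at most $t$. A bundle that attains the minimum $G_t(p)$ costs $m$ and has utility at least $t$, so it is optimal. Select one measurably and let $y(p,m)$ be its first $k$ coordinates. Then $y$ is rational on $P\times J$.

*Step 3: The two demands are close.* With $p,m,t$ as above, for all $q\in P$,
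$$f_t(q)\le G_t(p)+y(p,m)\cdot(q-p)\le f_t(p)+\gamma_t(p)+y(p,m)\cdot(q-p).$$
If $\operatorname{dist}(p,\partial P)\ge s$, take $q$ at distance $s$ from $p$ in the direction of $\nabla f_t(p)-y(p,m)$. Taylor's inequality gives $|\nabla f_t(p)-y(p,m)|\le\gamma_t(p)/s+\Lambda s$. Since $|m-f_t(p)|\le\gamma_t(p)$,
$$|x(p,m)-y(p,m)|\le L\gamma_t(p)+|r_t(p)|+\gamma_t(p)/s+\Lambda s.$$
The map $t\mapsto G_t(p)$ is $C$-Lipschitz. By the area formula, the integral of the left side over $m\in J$ is at most $C$ times the integral of the right side over $t\in J^+$. Prices within $s$ of $\partial P$ contribute at most $Cs$, because $|x|,|y|\le M$. Now (9) gives $d(x)\lesssim s$. $\square$

## 4 Testing Procedure

We use $O(\log(1/\varepsilon))$ independent batches, each with $N=\lceil\varepsilon^{-\alpha}\log^2(1/\varepsilon)\rceil$ observations. The definition of $\alpha$ gives
$$N\ge\varepsilon^{-(k+1)/2},\qquad N\ge\varepsilon^{-(k+6)/4}\ge\varepsilon^{-2}. \tag{11}$$

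From the first batch, form the pilot estimate $\tilde x_i(z)=\min_s\{x_i(z_s)+L|z-z_s|\}$, and put $w=x-\tilde x$. A union bound over a grid shows that, with high probability, every point of $Z$ is within $\sqrt\varepsilon$ of this batch. In that event,
$$|w|\le C\sqrt\varepsilon,\qquad\operatorname{Lip}w\le C. \tag{12}$$
We condition on a first batch that satisfies (12). The analyst knows $\tilde x$ everywhere and observes $w$ at each sampled budget.

### 4.1 Locating the Surfaces

Let $J_\varepsilon=J^+\cap\varepsilon\mathbb Z$.

**Lemma 3.** *From $\lceil\log_2(1/\varepsilon)\rceil$ further batches, one can construct Borel functions $\hat f_t:P\to[t-D,t+D]$ such that, with high probability, $\|\hat f_t-f_t\|_\infty\lesssim\varepsilon$ for all $t\in J_\varepsilon$.*

*Proof.* Given $g:P\to[t-D,t+D]$ and a fresh batch, estimate $\Phi_tg(p)$ by
$$t+A[\tilde x(\cdot,g(\cdot))](p)+\frac{|Z|}N\sum_s\frac{\mathbf 1\{|p-p_s|\ge\sqrt\varepsilon,\ |m_s-g(p_s)|\le b_s\}}{2b_s}\,\tau(p,p_s)\cdot w(z_s),$$
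where $b_s=\varepsilon/|p-p_s|$ and $|Z|$ is the volume of $Z$.

The bias has two sources. By (3) and (12), omitting prices within $\sqrt\varepsilon$ of $p$ costs at most $C\varepsilon$. Averaging over incomes costs at most $C\int_{\sqrt\varepsilon}^C(\varepsilon/u)\,du\lesssim\varepsilon$.

By (11), each summand is bounded by $C\varepsilon^{(1-k)/2}\le CN\varepsilon$. Its second moment is at most
$$C\int_{\sqrt\varepsilon}^Cu^{2-2k}\cdot\varepsilon\cdot\frac u\varepsilon\cdot u^{k-1}du\lesssim1+\varepsilon^{(3-k)/2}\le2N\varepsilon^2.$$
By Bernstein's inequality, the error is $\lesssim\varepsilon$ outside an event of probability $2\exp(-\log^2(1/\varepsilon))$.

Compute this estimate on an $\varepsilon$-grid of prices, extend it by nearest neighbors, and truncate it to $[t-D,t+D]$. By Lemma 1 and a union bound, the result is uniformly within $\lesssim\varepsilon$ of $\Phi_tg$.

Now start from $g\equiv t$ and iterate, with a fresh batch in each round. There are polynomially many grid points, indices and rounds, so with high probability all these bounds hold. Each round halves the $\|\cdot\|_*$ distance to $f_t$ and adds an error $\lesssim\varepsilon$. $\square$

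### 4.2 Asymmetry from Pairs

The form $Q$ is quadratic, so it can be estimated from products $w_i(z)w_j(z')$. For the closest pairs, these products can have size $\varepsilon$, whereas squared differences have size $\varepsilon^2$. The next lemma lets us use squared differences except near the boundary.

**Lemma 4.** *There is a $k\times k$ matrix kernel $K$ such that*
$$Q(X)=\iint X(p)^\top K(p,p')X(p')\,dp\,dp',\qquad K(p,p')^\top=K(p',p),\qquad\int_PK(p,p')\,dp'=0.$$
*With $K^-=(K-K^\top)/2$, it satisfies*
$$|K|\le C\rho^{-k},\qquad|K^-|\le C\big(\rho+\operatorname{dist}(p,\partial P)\big)^{-k}.$$

*Proof.* Write $B_hX(u)=\int_P\beta_h(u,p)X(p)\,dp$. Then $|\beta_h|\le Ch^{-k}$, and $\beta_h$ vanishes unless $|u-p|\le h\operatorname{diam}P$. Set
$$K_h(p,p')=\int_P\beta_h(u,p)^\top\beta_h(u,p')\,du,\qquad K=\int_\varepsilon^1K_h\frac{dh}h.$$
The first two identities are immediate, and the third holds because $B_h$ annihilates constants. Also, $|K_h|\le Ch^{-k}$, and $K_h=0$ unless $|p-p'|\le Ch$. This bounds $K$.

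Suppose $\operatorname{dist}(p,\partial P)>2h\operatorname{diam}P$. Then every $u\in\mathbb R^k$ with $p=(1-h)u+hq$ for some $q\in P$ belongs to $P$. We may therefore integrate over all of $\mathbb R^k$ in the definition of $K_h$. This makes $K_h$ a scalar multiple of $(\operatorname{tr}\Gamma)\,\mathrm{Id}-\Gamma^\top$, where
$$\Gamma_{ij}=\sum_b\int\partial_i\theta_b(q)\,\partial_j\theta_b\big(q+(p'-p)/h\big)\,dq.$$
Integration by parts shows that $\Gamma$ is symmetric. Hence only scales $h\ge c(\rho+\operatorname{dist}(p,\partial P))$ contribute to $K^-$. $\square$

With $w=w(z)$ and $w'=w(z')$, define the symmetric function
$$\mathsf a(z,z')=-\tfrac12(w-w')^\top K(p,p')(w-w')+w^\top K^-(p,p')\,w'.$$
Let $\mathsf v(z,z')$ be (6) evaluated at the quantities $x(z)$ and $x(z')$.

For $t\in J_\varepsilon$, define the *band* $S_t=\{(p,m):|m-\hat f_t(p)|\le\varepsilon/2\}$. Let $\nu_t$ be Lebesgue measure on $S_t$ divided by $\varepsilon$, so that its price marginal is Lebesgue measure on $P$. Let $\bar X_t(p)$, $\tilde X_t(p)$ and $W_t(p)$ be the averages of $x$, $\tilde x$ and $w$ over the incomes in the band.

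When we expand $\mathsf a$ and integrate, the terms $w^\top Kw$ and $w'^\top Kw'$ vanish by Lemma 4. The other terms add up to $w^\top Kw'$. Thus $\iint\mathsf a\,d\nu_td\nu_t=Q(W_t)$. Viewing $K$ as an integral operator, we obtain
$$Q(\bar X_t)=Q(\tilde X_t)+2\int(K\tilde X_t)(p)\cdot w(z)\,d\nu_t+\iint\mathsf a\,d\nu_t\,d\nu_t. \tag{13}$$

### 4.3 Algorithmic Procedure

1. Compute $\tilde x$ and the surfaces $\hat f_t$, for $t\in J_\varepsilon$.
2. Reject if some point of $Z$ lies in more than $\log^{C_1}(1/\varepsilon)$ bands.
3. Otherwise, draw a last batch and compute
$$T_n=\varepsilon\sum_{t\in J_\varepsilon}\Bigg[Q(\tilde X_t)+\frac{2|Z|}{N\varepsilon}\sum_{z_s\in S_t}(K\tilde X_t)(p_s)\cdot w(z_s)+\frac{|Z|^2}{N(N-1)\varepsilon^2}\sum_{\substack{s\ne s'\\z_s,z_{s'}\in S_t}}(\mathsf a+\mathsf v)(z_s,z_{s'})\Bigg].$$
4. Reject if $T_n>\varepsilon^2\log^{C_2}(1/\varepsilon)$.

The procedure uses only sums over the data and integrals of known functions. It involves no search over preferences.

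**Theorem 4.1.** *There are constants $C_1,C_2,C_3$ such that the procedure accepts each $x\in\mathcal M$ with high probability, and rejects each $x\in\mathcal G$ with $d(x)\ge\varepsilon\log^{C_3}(1/\varepsilon)$ with high probability.*

*Proof.* Condition on all batches but the last, and assume the conclusion of Lemma 3. By Theorem 3.1(i), the second step does not reject members of $\mathcal M$ if $C_1$ is large. Under either hypothesis, we may therefore assume that each point lies in $\lesssim1$ bands.

*Mean.* By (13), the mean of $T_n$ is
$$\mu=\varepsilon\sum_t\Big[Q(\bar X_t)+\iint\mathsf v\,d\nu_t\,d\nu_t\Big].$$
On $S_t$ we have $|x(z)-X_{t'}(p)|\lesssim\varepsilon$ whenever $|t-t'|\le\varepsilon$. The triangle inequality, as in (7), gives
$$\varepsilon^2+\mu\approx\varepsilon^2+\mathcal R_\varepsilon(x). \tag{14}$$

*Variance.* We claim that
$$\operatorname{Var}T_n\lesssim\varepsilon^4+\varepsilon^2\mu. \tag{15}$$
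It suffices to prove this bound for each of the three random terms.

The operator $K$ is positive semidefinite, and its norm is $\lesssim1$ by Schur's test. Hence $\|K\tilde X_t\|_2^2\lesssim Q(\tilde X_t)\lesssim Q(\bar X_t)+\varepsilon$. By (12) and the overlap bound, the linear term has variance $\lesssim\varepsilon(\mu+\varepsilon)/N$. This suffices by (11).

A U-statistic with symmetric kernel $F$ has variance at most $CN^{-1}\mathbb E(\mathbb E[F\mid z])^2+CN^{-2}\mathbb EF^2$ (Hoeffding, 1948). By the overlap bound, the term built from $\mathsf k\in\{\mathsf a,\mathsf v\}$ therefore has variance
$$\lesssim\varepsilon\sum_t\Big[\frac1N\int\Big(\int\mathsf k\,d\nu_t\Big)^2d\nu_t+\frac1{N^2\varepsilon}\iint\mathsf k^2\,d\nu_t\,d\nu_t\Big]. \tag{16}$$

Two points of the same band satisfy $|z-z'|\lesssim\rho$. Hence $0\le\mathsf v\lesssim\rho^{2-k}\le\varepsilon^{2-k}$ and $\int\mathsf v\,d\nu_t\lesssim1$. For $\mathsf k=\mathsf v$, (16) is thus
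$$\lesssim\mu\big(N^{-1}+N^{-2}\varepsilon^{1-k}\big)\le2\varepsilon^2\mu.$$

For $\mathsf k=\mathsf a$, put $\omega=\min\{\rho^2,\varepsilon\}$, so that $|w-w'|^2\lesssim\omega$. Since $w^\top K^-w'=w^\top K^-(w'-w)$,
$$|\mathsf a|\lesssim\omega\rho^{-k}+\sqrt{\varepsilon\omega}\,\big(\rho+\operatorname{dist}(p,\partial P)\big)^{-k}.$$
In particular, $\int|\mathsf a|\,d\nu_t\lesssim\varepsilon$, and the first part of (16) is $\lesssim\varepsilon^2/N\le\varepsilon^4$. For the second part, fix $p-p'$ and integrate over $p$. We have $\int_P(\rho+\operatorname{dist}(p,\partial P))^{-2k}dp\le C\rho^{1-2k}$ and $\varepsilon\rho\le C\omega$. Therefore, by (11),
$$\iint\mathsf a^2\,d\nu_t\,d\nu_t\lesssim\int_\varepsilon^C\omega^2\rho^{-k}\frac{d\rho}\rho\lesssim\max\{\varepsilon^{4-k},\varepsilon^{2-k/2}\}\le N^2\varepsilon^5.$$
This proves (15).

*Conclusion.* If $x\in\mathcal M$, then $\mu\lesssim\varepsilon^2$ by (14) and Theorem 3.1(i). For large $C_2$, Chebyshev's inequality shows that the procedure accepts with high probability.

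If $d(x)\ge\varepsilon\log^{C_3}(1/\varepsilon)$, then (14) and Theorem 3.1(ii) make $\mu/\varepsilon^2$ exceed any prescribed power of $\log(1/\varepsilon)$, once $C_3$ is large. Then $\mu$ is at least twice the threshold, and the probability of acceptance is at most $4\operatorname{Var}T_n/\mu^2\to0$. $\square$

Running the procedure with $\varepsilon/\log^{C_3+1}(1/\varepsilon)$ in place of $\varepsilon$ proves the upper bound in Theorem 2.1(i).

## 5 Lower Bounds and Revealed Preference Tests

### 5.1 Rational and Irrational Perturbations

All three lower bounds use the same perturbations of $x^0$. Let $E^0(p)=a\cdot p-\sigma|p|^2/2$, so that $\nabla E^0=x^0$.

**Lemma 5.** *There is $\eta_0>0$ with the following property. If $\psi\in C^1(\mathbb R^\ell)$ satisfies $|\nabla\psi|\le\eta_0$ and $\operatorname{Lip}\nabla\psi\le\eta_0$, then*
$$x^\psi=\frac{x^0+\nabla_p\psi}{1-\partial_m\psi}\in\mathcal M.$$

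*Proof.* On $P\times\mathbb R$, the supremum norm and Lipschitz constant of $x^\psi-x^0$ are at most $C\eta_0$. So $x^\psi\in\mathcal G$ for small $\eta_0$.

Put $v(p,m)=m-E^0(p)-\psi(p,m)$ and define $E(p,u)$ by $v(p,E(p,u))=u$. Then $\nabla_pE=x^\psi(p,E)$. This gradient satisfies (2) with constant $\sigma-C\eta_0\ge\kappa$, so $E$ is concave in $p$.

The utility $U(y,y_0)=\min_{q\in P}v(q,q\cdot y+y_0)$ is continuous and strictly increasing in $y_0$. Every bundle affordable at $z$ has utility at most $v(z)$. By concavity of $E$, the bundle chosen by $x^\psi$ at $z$ costs at least $E(q,v(z))$ at every $q\in P$. Its utility is therefore $v(z)$. $\square$

Place at least $ch^{-\ell}$ disjoint cubes of side $h$ in $P\times J$, and call them *cells*. In cell $j$, with center $z^j=(p^j,m^j)$, use the coordinate $u=(z-z^j)/h$. The *core* of the cell is the set $|u|_\infty\le1/4$. Fix a smooth function $\chi(u)$ that equals one on the core and is supported in the interior of the cell.

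For a phase $\vartheta\in\mathbb R$ and a small $\eta>0$, put
$$\mathbf e(\vartheta)=(\cos\vartheta,\sin\vartheta,0,\dots,0),\qquad\psi_{j,\vartheta}(z)=\eta h\,\chi(u)\,\mathbf e(\vartheta)\cdot(p-p^j).$$
Let $\xi_j(z,\vartheta)=x^{\psi_{j,\vartheta}}(z)-x^0(p)$. This function vanishes outside cell $j$ and equals $\eta h\,\mathbf e(\vartheta)$ on the core. It is $C\eta$-Lipschitz in $z$, and $|\xi_j|+|\partial_\vartheta\xi_j|\le C\eta h$. Given phases $(\vartheta_j)$, define
$$x^{\rm rat}(z)=x^0(p)+\sum_j\xi_j(z,\vartheta_j),\qquad x^{\rm irr}(z)=x^0(p)+\sum_j\xi_j(z,\vartheta_j+u_1).$$
For small $\eta$, Lemma 5 gives $x^{\rm rat}\in\mathcal M$. The difference $\xi=x^{\rm irr}-x^0$ satisfies
$$|\xi|\le C\eta h,\qquad\operatorname{Lip}\xi\le C\eta, \tag{17}$$
so $x^{\rm irr}\in\mathcal G$.

**Lemma 6.** *For all phases and all small $\eta$ and $h$, $\ d(x^{\rm irr})\ge c\eta^2h$.*

*Proof.* Write $x=x^{\rm irr}$. On the core of cell $j$, demand does not depend on income, and $\partial_1x_2-\partial_2x_1=\eta\cos(\vartheta_j+u_1)$. The core contains a cube of side $c_1h$ on which this expression has constant sign and absolute value at least $c_1\eta$.

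Take $z_0=(p_0,m_0)$ in the concentric cube of half that side. Let $p_0,p_1,\dots,p_s=p_0$ be equally spaced on a circle of radius $c_2h$ parallel to the first two price axes, with fixed offsets $p_i-p_0$. By Green's theorem, for one orientation the line integral of $x$ around the circle is at most $-c\eta h^2$. It differs by at most $Ch^2/s$ from
$$\Sigma=\sum_{i<s}x(p_i)\cdot(p_{i+1}-p_i).$$
With $s=\lceil C/\eta\rceil$ for a large $C$, we get $\Sigma\le-c\eta h^2$.

Define
$$m_{i+1}=m_i+x(p_i)\cdot(p_{i+1}-p_i)+|\Sigma|/s,$$
so that $m_s=m_0$. If $c_2$ is small, all the points $z_i=(p_i,m_i)$ stay in the cube. Each map $z_0\mapsto z_i$ is injective and preserves volume.

Let $y$ be rational. Suppose $|y(z_i)-x(z_i)|<c_3\eta h$ for all $i$, with $c_3$ small. By (1), the bundle that $y$ chooses at $z_i$ then costs strictly less than $m_{i+1}$ at prices $p_{i+1}$. Utility rises strictly around a cycle, which is impossible. Hence $\sum_{i<s}|y-x|(z_i)\ge c_3\eta h$ for every $z_0$.

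Integrating over $z_0$ shows that the integral of $|y-x|$ over the cell is at least $c\eta h^{\ell+1}/s$. Summing over the cells proves the lemma. $\square$

### 5.2 Arbitrary Tests

*Proof of the lower bound in Theorem 2.1(i).* Fix a small $\eta$ and take $h=C\varepsilon$, so that $d(x^{\rm irr})\ge\varepsilon$. Draw the phases independently and uniformly from $[0,2\pi)$.

Condition on the budgets, and suppose that no cell contains two of them. Shifting a uniform phase does not change its distribution, so the observed choices have the same law under $x^{\rm rat}$ and $x^{\rm irr}$. The total variation distance between the two laws of the data is thus at most the probability that two budgets share a cell, which is at most $n^2h^\ell/|Z|$.

An $\varepsilon$-PAC test requires this distance to be at least $1-2\delta\ge1/2$. Hence $n\ge c\varepsilon^{-\ell/2}$. $\square$

### 5.3 Revealed Preference Tests

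For the remaining lower bounds, fix any phases and take
$$s=\lceil\log^2(1/\varepsilon)\rceil,\qquad\eta=s^{-2},\qquad h=C\varepsilon/\eta^2.$$
Then $h\approx\varepsilon$, $\eta s\to0$ and $d(x^{\rm irr})\ge\varepsilon$.

Both proofs call two budgets *linked* if they are close in a suitable sense. Suppose that a random budget is linked to any fixed budget with probability at most $\pi$. Counting spanning trees, the probability that the sample has a connected set of $s$ budgets is at most
$$\binom ns s^{s-2}\pi^{s-1}\le en\,(en\pi)^{s-1}.$$
This tends to zero if $en\pi\le1/2$ and $n$ is polynomial in $1/\varepsilon$. With high probability, every cycle of distinct observations is then of one of two kinds:

- **Short:** it has fewer than $s$ steps.
- **Broken:** it has $b\ge1$ unlinked steps and at most $bs$ linked steps.

Write $\Delta$ for the increment along a step that starts at $z_i$. Around any cycle $\sum\Delta p=0$, so we may subtract $\xi(z_1)$ from each $\xi(z_i)$. By (17),
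$$\Big|\sum\xi(z_i)\cdot\Delta p\Big|\le C\eta\Big(\sum|\Delta z|\Big)\Big(\sum|\Delta p|\Big). \tag{18}$$

*Proof of Theorem 2.1(ii).* For the upper bound, reject when no member of $\mathcal M$ generates the data. With high probability, $C\varepsilon^{-\ell}\log(1/\varepsilon)$ budgets are $\varepsilon$-dense in $Z$. Any member of $\mathcal M$ that fits them is uniformly within $2L\varepsilon$ of $x$, so acceptance implies $d(x)\le C\varepsilon$. Rescaling $\varepsilon$ gives the bound.

For the lower bound, link budgets with $|\Delta z|\le h$ and let $n\le ch^{-\ell}$. Fix a small constant $\beta>0$ and give each step the weight
$$\xi(z_i)\cdot\Delta p+\beta|\Delta z|^2.$$
By (18), a short cycle has weight at least $(\beta-C\eta s)\sum|\Delta z|^2\ge0$. By (17), linked steps weigh at least $-C\eta h^2$ and unlinked steps weigh at least $\beta h^2/2$. So broken cycles also have nonnegative weight.

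Since there is no negative cycle, shortest paths provide numbers $\psi_i$ with
$$\psi_j-\psi_i\le\xi(z_i)\cdot(p_j-p_i)+\beta|z_j-z_i|^2\qquad\text{for all }i,j.$$
Put $g_i=(\xi(z_i),0)$. Exchanging $i$ and $j$ and using (17), we obtain
$$|\psi_j-\psi_i-g_i\cdot(z_j-z_i)|\le2\beta|z_j-z_i|^2,\qquad|g_j-g_i|\le2\beta|z_j-z_i|.$$
The $C^{1,1}$ extension theorem (Whitney, 1934; Glaeser, 1958) states that such data are the values and gradients of some $\psi\in C^1(\mathbb R^\ell)$ with $\operatorname{Lip}\nabla\psi\le C\beta$, where $C$ depends only on $\ell$.

Subtract $\psi(z_1)$ and multiply by a fixed smooth cutoff that equals one near $Z$. For small $\beta$, Lemma 5 applies. Then $x^\psi\in\mathcal M$ and $x^\psi(z_i)=x^{\rm irr}(z_i)$ for every $i$. With high probability, therefore, no RP test rejects $x^{\rm irr}$. $\square$

*Proof of Theorem 2.1(iii).* For the lower bound, put $v=m-E^0(p)$. Link budgets with $|\Delta p|\le h$ and $|\Delta v|\le h^2$. Then $\pi\le Ch^{\ell+1}$, and we take $n\le ch^{-(\ell+1)}$.

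A violation of GARP yields a cycle of distinct budgets with $\Delta m\ge x^{\rm irr}(z_i)\cdot\Delta p$ at every step. Equivalently,
$$\Delta v\ge\xi(z_i)\cdot\Delta p+\tfrac\sigma2|\Delta p|^2. \tag{19}$$
A step with $|\Delta p|\le h$ therefore has $\Delta v\ge-C\eta h^2$. If it is unlinked, it must have $\Delta v>h^2$. A step with $|\Delta p|>h$ has $\Delta v\ge ch^2$. As $\sum\Delta v=0$, the cycle cannot be broken.

Since $\Delta m\ge-M|\Delta p|$ and $\sum\Delta m=0$, we have $\sum|\Delta z|\le C\sum|\Delta p|$. For a short cycle, (18) and (19) then give
$$0\ge(\sigma/2-C\eta s)\sum|\Delta p|^2.$$
This forces all its budgets to coincide. Hence GARP holds with high probability.

For the upper bound, let $x\in\mathcal G$ and $C_0=4L(1+M)$. Take $z\in P\times J$ with $\operatorname{dist}(p,\partial P)\ge2\varepsilon$, and a unit vector $u\in\mathbb R^k$. Consider the budgets $z'=z+(\Delta p,\Delta m)$ with
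$$|\Delta p-\varepsilon u|\le\varepsilon/2,\qquad C_0\varepsilon^2\le x(z)\cdot\Delta p-\Delta m\le2C_0\varepsilon^2.$$
These sets lie in $Z$ and have volume at least $c\varepsilon^{\ell+1}$. Each is the intersection of a cylinder and two half-spaces, so they form a class of bounded VC dimension. In such a class, $C\zeta^{-1}\log(1/\zeta)$ independent draws meet every set of probability at least $\zeta$, with probability tending to one as $\zeta\to0$ (Haussler and Welzl, 1987). So $C\varepsilon^{-(\ell+1)}\log(1/\varepsilon)$ budgets meet all our sets with high probability.

Suppose they do, and that the data satisfy GARP. By Afriat's theorem, a continuous increasing utility rationalizes the data. Let $y$ be a measurable selection from its demand. If $|x(z)-y(z)|>4C_0\varepsilon$ at some $z$ as above, take $u$ in the direction of $x(z)-y(z)$. An observation $z'$ in the corresponding set satisfies
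$$y(z)\cdot\Delta p<\Delta m<x(z')\cdot\Delta p,$$
where the second inequality uses $L|\Delta z||\Delta p|<C_0\varepsilon^2$. By (1), each of two optimal bundles lies strictly inside the other's budget set, which is impossible. Thus $|x-y|\le4C_0\varepsilon$ outside a boundary layer of volume $C\varepsilon$, and $d(x)\le C\varepsilon$. Rescaling $\varepsilon$ completes the proof. $\square$

**Corollary 1.** *For every $\ell\ge3$, there are choice functions $x\in\mathcal G$ with $d(x)\ge\varepsilon$ and sample sizes $n\approx\varepsilon^{-\alpha}$ such that, with high probability, the functional test rejects although a member of $\mathcal M$ fits the data exactly.*

*Proof.* Apply Theorem 4.1 to the function $x^{\rm irr}$ of this subsection, and note that $\alpha<\ell$. $\square$

## 6 Extensions and Other Properties

### 6.1 Unknown Substitution Effects

The analyst need not know $\kappa$. The bounds in Sections 3 and 4 depend polynomially on $1/\kappa$, through Step 1 of Theorem 3.1(ii). Running the procedure with $\kappa=1/\log(1/\varepsilon)$ therefore changes only logarithmic factors. For every fixed positive value of the true $\kappa$, the size of this test tends to zero.

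### 6.2 Other Sampling Distributions

Suppose that budgets have a known density bounded away from zero on $Z$. Rejection sampling retains a constant fraction of them as a uniform sample. All the upper bounds in Theorem 2.1 continue to hold.

### 6.3 Welfare

The pilot estimate and Lemma 3 use only $N\ge\varepsilon^{-\ell/2}\log^2(1/\varepsilon)$ and $N\ge\varepsilon^{-2}$. By (8), for $\ell\ge4$ they recover the expenditure functions of a DM in $\mathcal M$ uniformly at rate $n^{-2/\ell}$, up to logarithms. This is the square of the rate at which interpolation recovers demand.

## 7 Conclusion

Afriat's theorem exhausts the logical implications of rationality for a finite dataset, but the statistical implications go much further. Accepting a small chance of false rejection lowers the sample size from $\varepsilon^{-\ell}$ to $\varepsilon^{-\ell/2}$ with five or more goods, and no test does better beyond logarithmic factors.

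Two questions remain open. For three and four goods, we place the optimal exponent only in $[3/2,2]$ and $[2,9/4]$, respectively. We also do not know the optimal exponent when the null includes consumers whose substitution effects vanish.
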